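\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{mdframed}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Dt}[1]{\frac{d#1}{d\theta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}

\title{Credit Assignment in Stochastic Computation Graphs,\\ One Node at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{stochastic computation graph} (SCG), the gradient of the expected cost can be estimated without bias using any baseline and any critic at each stochastic node. This is the main theorem of Weber, Heess, Buesing and Silver. Its proof expands the derivative of the joint density and then modifies the result by three conditioning arguments. We give a proof with no conditioning. When each stochastic node has its own copy of the parameter, multiplying by the score of a node amounts to differentiating in its copy, and that copy has no effect on non-descendants. The theorem, the basic SCG estimator and the validity of non-descendant baselines all follow from this observation. We also correct the graphical criterion for critics that accompanies the original theorem.
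\end{abstract}

\section{Introduction}

Many methods in reinforcement learning and variational inference differentiate an expected cost through a computation that draws random samples. \citet{schulman} described such computations as SCGs and gave a general gradient estimator. \citet[Theorem~2]{weber} showed that it stays unbiased when the cost weighting each score function is replaced by a \emph{critic} minus a \emph{baseline}. This extends the policy gradient theorem \citep{sutton} to arbitrary graphs.

Their proof quotes the estimator of Schulman et al.\ and applies iterated expectations three times: to discard costs that are not downstream, to subtract a baseline, and to insert a critic. The shortest earlier route we know uses the appendix of \citet{schulman} directly, and has two separate calculations. The first integrates each cost over its own ancestors, expands the derivative of the product of densities, and regroups a double sum; \citet{siboni} presents this calculation for Markov decision processes. The second validates baselines by conditioning on non-descendants and showing that the score has conditional mean zero.

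In this paper one lemma, which differentiates a single factor, serves both purposes. We obtain it by giving each stochastic node a private copy of the parameter. That device is old. \citet{williams} uses it to unfold a recurrent network in time. Closest to our work, \citet{xu} use it in SCGs to extend a per-node formula, stated for one particular Q-function, to shared parameters. It is also classical that the graph tells which distributions are insensitive to a node's parameters \citep{geiger,shachter}. Our contribution is to observe that these two ideas prove the whole theorem, without a separate calculation for baselines.

Section~\ref{sec:scg} sets up the model and states the lemma. Section~\ref{sec:value} states the theorem and the ways of constructing baselines and critics. Section~\ref{sec:example} shows by example why the original construction of critics needs a correction.

\medskip\noindent\textbf{Notation for derivatives}

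\smallskip\noindent
The parameter $\theta$ lies in an open subset of $\mathbb{R}^d$. Applied to a node, $d/d\theta$ is the total derivative with all sampled values held fixed.

\smallskip\noindent
\emph{The proofs are in Appendix~\ref{sec:proofs}. Those of Lemma~\ref{lem:one} and Theorem~\ref{thm:main} together form the complete proof of the main result.}

\section{Gradient estimation for a single node}\label{sec:scg}

\subsection{Stochastic computation graphs}

\begin{mdframed}
\begin{definition}[Stochastic computation graph; \citealp{schulman}]
An SCG is a finite directed acyclic graph. Each \textbf{stochastic} node $v\in\cS$ is drawn from a distribution determined by its parents. Each \textbf{deterministic} node is a function of its parents. The deterministic nodes include externally set \textbf{inputs}, one of which is $\theta$, and real-valued \textbf{costs} $\ell\in\cL$.
\end{definition}
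\end{mdframed}

Write $v\prec w$, and call $w$ a descendant of $v$, if there is a directed path from $v$ to $w$, possibly of length zero. The total cost, the cost-to-go and the objective are
\[
L=\sum_{\ell\in\cL}\ell,\qquad L(v)=\sum_{\ell\in\cL,\ v\prec\ell}\ell,\qquad \cJ(\theta)=\E[L].
\]

Let $x=(x_v)_{v\in\cS}$ collect the sampled values. After substituting for the deterministic nodes, each cost is a function $\ell(x;\theta)$, and each $v\in\cS$ has a conditional density $p_v(x;\theta)$ with respect to a $\sigma$-finite measure $\mu_v(dx_v)$.\footnote{A node whose law given its stochastic ancestors does not involve $\theta$, such as an environment transition, needs no density: take that law as $\mu_v$ and set $p_v=1$.} Each of these functions involves only the samples at the node concerned and its ancestors. The \emph{score} of $v$ is $s_v=\Dt{}\log p_v$, taken to be $0$ where $p_v=0$. A nonnegative function that is differentiable at one of its zeros has derivative $0$ there, so in either case
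\begin{equation}\label{eq:score}
\Dt{p_v}=s_v\,p_v .
\end{equation}
A \emph{function of the graph} is a measurable function of the node values at the current $\theta$. We regard it as a function of $x$ alone.

\subsection{Private parameters}

For $t=(t_v)_{v\in\cS}$, sample the stochastic nodes in topological order, drawing $v$ from $p_v(x;t_v)$. Let $\E_t$ denote expectation under the resulting density
\[
P_t(x)=\prod_{v\in\cS}p_v(x;t_v).
\]
The original model is $t=(\theta,\dots,\theta)$. We write $\partial_v$ for the derivative in $t_v$ at that point.

\paragraph{Regularity.}
\citet{weber} leave their regularity conditions unspecified. We use the usual condition for differentiating under an integral. Call $f(x;z)$ \emph{regular} at $z_0$ if $f(\cdot\,;z_0)$ is integrable, $f(x;\cdot)$ is differentiable at $z_0$ for almost every $x$, and $|f(x;z)-f(x;z_0)|\le K(x)|z-z_0|$ for $z$ near $z_0$, with $K$ integrable. By dominated convergence, $\int f$ is then differentiable at $z_0$, with derivative $\int\partial_z f$. We assume:
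\begin{quote}
\textbf{(R)} For almost every $x$, the costs and densities are differentiable at $\theta$. The density $P_t(x)$ and each product $\ell(x;u)P_t(x)$ are regular at $u=\theta$, $t=(\theta,\dots,\theta)$.
\end{quote}
On finite sample spaces the second sentence follows from the first. Appendix~\ref{sec:reg} shows that the interchanges made in the original proof also suffice, so no generality is lost by using private parameters.

\begin{lemma}[One node at a time]\label{lem:one}
Let $F$ be a function of the graph such that $FP_t$ is regular in $t_v$ at $\theta$, the other copies being held at $\theta$. Then
\[
\E[s_vF]=\partial_v\,\E_t[F].
\]
If $F$ depends only on non-descendants of $v$, both sides are zero.
\end{lemma}

\section{Value based methods}\label{sec:value}

\subsection{Baselines and critics}

\begin{definition}[Baseline and critic; \citealp{weber}]\label{def:bc}
Let $v\in\cS$. A function of the graph $B$ is a \emph{baseline} for $v$ if $\E[s_vB]=0$. A function of the graph $Q$ is a \emph{critic} for $v$ if $\E[s_v(L(v)-Q)]=0$.
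\end{definition}

\begin{property}\label{prop:baseline}
Every function $B$ of the non-descendants of $v$ with $s_vB$ integrable is a baseline for $v$.
\end{property}

\begin{theorem}[Theorem 2 of \citealp{weber}]\label{thm:main}
For any choice of baselines $B_v$ and critics $Q_v$,
\[
\Dt{}\cJ(\theta)=\E\Bigg[\sum_{\substack{v\in\cS\\ \theta\prec v}}s_v\,(Q_v-B_v)+\sum_{\substack{\ell\in\cL\\ \theta\prec\ell}}\Dt{\ell}\Bigg].
\]
\end{theorem}

The idea is that moving $\theta$ moves all of its copies, and to first order their effects add. The copy inside the costs gives the second sum. The copy at $v$ can affect only $L(v)$, so by Lemma~\ref{lem:one} it contributes $\E[s_vL(v)]$. Baselines and critics are defined so as to preserve this number.

Taking $Q_v=L(v)$ and $B_v=L(v)-L$ gives the estimator in which every score is weighted by $L$. This is Theorem~1 of \citet{weber}, which their proof takes as its starting point and ours does not use.

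\subsection{Critics from value functions}

Theorem~\ref{thm:main} does not depend on how its critics are obtained. A common source is the \emph{value function} $V(\cC)=\E[L(v)\mid\cC]$ of a collection of variables $\cC$. \citet[Definition~5]{weber} call a set of nodes $\cC\ni v$ a \emph{critic set} if it d-separates $L(v)$ from $\log p_v$, viewed as a child of $v$ and its parents. They assert that $V(\cC)$ is then a critic. This can fail when $\cC$ contains a deterministic node that varies with $\theta$. To repair it, let $\cC^+$ consist of $\cC$ together with $dw/d\theta$ for each deterministic $w\in\cC$.

\begin{property}\label{prop:critic}
\textup{(a)} If $s_v$ and $L(v)$ are conditionally independent given $\cC$, then $V(\cC)$ is a critic for $v$.

\textup{(b)} Suppose each deterministic node and density is differentiable in those parents that vary with $\theta$. If $\cC$ is a critic set, then $V(\cC^+)$ is a critic for $v$.
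\end{property}

If $\cC$ consists of sampled nodes, such as a state and an action, then $\cC^+=\cC$ and the original assertion holds as stated.

\section{A worked example}\label{sec:example}

Let $\xi,\eta$ be independent standard normal nodes, and set
\[
m=\eta+\theta\xi,\qquad v\sim\mathcal N(m,1),\qquad \ell=\xi v .
\]
Then $\cJ(\theta)=\theta$ and $s_v=(v-m)\xi$. Since $\E[(v-m)v\mid\xi,\eta]=1$, we get $\E[s_v\ell]=\E[\xi^2]=1$, in agreement with Theorem~\ref{thm:main}.

The set $\cC=\{m,v\}$ contains both parents of $\log p_v$, so it is a critic set. Because $v$ is independent of $\xi$ given $m$,
\[
V(\cC)=v\,\E[\xi\mid m]=\frac{\theta\,mv}{1+\theta^2},
\qquad
\E[s_vV(\cC)]=\frac{\theta\,\E[\xi m]}{1+\theta^2}=\frac{\theta^2}{1+\theta^2}\ne1 .
\]
Thus $V(\cC)$ is not a critic for any $\theta$. Knowing $m$ and $v$ fixes the log-probability but not its derivative, so the example also contradicts Lemma~6 of \citet{weber}. The enlarged set $\cC^+$ contains $dm/d\theta=\xi$ and gives the valid critic $V(\cC^+)=\ell$.

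\section{Conclusion}

Reading $\E[s_vF]$ as the sensitivity of $\E[F]$ to one node reduces the baseline and critic theorem to the chain rule. The earlier proofs were already short, so the saving is modest in length. What disappears is the separate integral for each cost, the regrouping of a double sum, and the conditional zero-mean calculation. Conditional expectations are needed only when a critic is itself defined as one.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the main result}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Only one factor of $P_t$ involves $t_v$, so $\partial_vP_t=s_vP_{(\theta,\dots,\theta)}$ by \eqref{eq:score}. Multiply by $F$ and integrate. For the last claim, all non-descendants of $v$ can be sampled before $v$, hence before $t_v$ is used. Their law therefore does not depend on $t_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
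The objective $\cJ(\theta)$ is $\E_t[L(x;u)]$ with $u$ and every $t_v$ set to $\theta$. The derivative in $u$ there is $\E[dL/d\theta]$. Hence
\[
\Dt{\cJ}-\E\Big[\Dt{L}\Big]
=\sum_{v\in\cS}\partial_v\E_t[L]
=\sum_{v\in\cS}\E[s_vL(v)]
=\sum_{v\in\cS}\E[s_v(Q_v-B_v)].
\]
The first equality is the chain rule. The second is Lemma~\ref{lem:one}, since $L-L(v)$ is a sum of non-descendants of $v$. The third is Definition~\ref{def:bc}. Finally, $s_v$ and $d\ell/d\theta$ vanish at nodes that do not descend from $\theta$.
\end{proof}

\subsection{Proofs of results on constructing baselines and critics}

\begin{proof}[Proof of Property~\ref{prop:baseline}]
For bounded $B$ this is Lemma~\ref{lem:one}. In general, apply it to $B\,\mathbf 1\{|B|\le n\}$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Property~\ref{prop:critic}]
Both parts adapt arguments of \citet{weber}. By (R), $L(v)$ and $s_vL(v)$ are integrable.

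(a) Conditional independence gives $V(\cC)=\E[L(v)\mid\cC,s_v]$. Multiply by $s_v$ and take expectations.

(b) Replace each deterministic node $w$, including $\log p_v$, by the pair $(w,dw/d\theta)$. By the chain rule each pair is a function of the new values of its parents, so the graph is unchanged. When each variable of a directed acyclic graph is generated from its parents, d-separation implies conditional independence \citep{lauritzen}. The nodes of $\cC$ now carry the variables $\cC^+$, so $s_v$ and $L(v)$ are conditionally independent given $\cC^+$. Apply (a).
\end{proof}

\section{Discussion of regularity}\label{sec:reg}

This section serves only to compare hypotheses. The original proof differentiates $\E[L]$ and each $\int p_v\,d\mu_v$ under the integral sign, and splits expectations term by term. With the same pointwise differentiability as in (R), the corresponding conditions are:
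\begin{enumerate}
\item[(i)] $L(x;z)P_{(z,\dots,z)}(x)$ is regular at $z=\theta$.
\item[(ii)] For each $v$ and almost every value $y$ of its stochastic non-descendants, $p_v$ is regular at $\theta$ with respect to $\mu_v$, with a measurable bound $K(y,x_v)$ valid within a measurable radius $\delta(y)>0$.
\item[(iii)] Each $s_v\ell$ and each $d\ell/d\theta$ has finite absolute expectation.
\end{enumerate}
Property~\ref{prop:baseline} and Theorem~\ref{thm:main} hold under these conditions too.

For the property, let $M(y)=\int K(y,x_v)\,\mu_v(dx_v)$ and truncate $B$ to
\[
B_n=B\,\mathbf 1\{|B|+M+1/\delta\le n\},
\]
which is still a function of $y$. Then $B_nP_t$ is regular in $t_v$, with radius $1/n$ and bound $|B_n|K\prod_{w\ne v}p_w$. Integrating out the strict descendants of $v$, then $v$, then $y$ shows that this bound has integral at most $n^2$. Lemma~\ref{lem:one} gives $\E[s_vB_n]=0$, and dominated convergence gives $\E[s_vB]=0$.

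For the theorem, apply the chain rule to $L(x;u)P_t(x)$ before integrating. By (i) and (iii), this gives $d\cJ/d\theta-\E[dL/d\theta]=\sum_v\E[s_vL]$. Property~\ref{prop:baseline} with $B=L-L(v)$ replaces $L$ by $L(v)$, and Definition~\ref{def:bc} finishes the proof as before.

\end{document}
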